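# A direct proof of strong duality for a higher-order nondifferentiable multiobjective symmetric dual pair

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong duality theorem of Debnath, Gupta and Kumar for Wolfe type higher-order symmetric dual programs over cones. Under their five nondegeneracy and compatibility hypotheses, and the differentiability used in their proof, a weak efficient primal solution yields a dual feasible solution with the same objective value. A single first-order expansion along a feasible path replaces the Fritz John conditions. Under the additional hypotheses of weak duality, the dual solution is efficient among dual solutions with the same weight vector. This restriction is implicit in the original proof, and an example shows that the efficiency assertion is false without it.

**MSC:** 90C29; 90C30; 49N15

**Keywords:** symmetric duality; multiobjective programming; support function; feasible path; efficient solutions

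## 1 Introduction

The programs studied here are instances of the vector problem

$$
\text{(P)}\qquad K\text{-minimize } \phi(x)\quad\text{subject to } x\in X^0,
$$

in which $\phi$ takes values in $R^k$, ordered by a pointed closed convex cone $K$ with nonempty interior.

Dantzig *et al.* [1] developed symmetric duality for scalar nonlinear programs, and Bazaraa and Goode [2] extended it to cone constraints. Higher-order nondifferentiable multiobjective pairs of Mond-Weir type were treated by Chen [3] and, over cones, by Agarwal *et al.* [4]. Suneja and Louhan [5] studied a differentiable higher-order pair of Wolfe type. Debnath, Gupta and Kumar [6] added support functions to that pair and obtained weak, strong and converse duality theorems. Later work on related models includes [7, 8].

The main result of [6] is its strong duality theorem, and the proof given there is the only one known to us. It invokes a Fritz John rule for a nonsmooth vector problem with cone constraints. This produces nine relations in three multipliers and a subgradient. The multipliers must then be identified and their degenerate case excluded.

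The proof below needs no multiplier rule. The Hessian hypothesis allows the auxiliary variables to be adjusted so that the constraint function moves along any prescribed feasible segment, and this adjustment has no first-order effect on the objective. We obtain one expansion and use it twice. Beyond calculus, only finite-dimensional separation is needed.

The ingredients are classical. Solving a Wolfe type constraint by means of a nonsingular Hessian goes back to the converse duality theorems of Hanson, Huard and Mangasarian; see [9] and [10, Chapter 8]. The first-order cancellation is the one that underlies the Legendre transformation [11, Section 26]. The weak duality argument, included for completeness, is that of [6].

One point of the statement needs care. The final assertion of the theorem, efficiency of the dual solution, is proved in [6] and here with the weight vector held fixed in the dual. The printed statement in [6] omits this restriction, but Example 3.1 shows that it cannot be removed.

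## 2 Definitions and preliminaries

Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are closed convex cones contained in open sets $S_1$ and $S_2$. The sets $D\subset R^n$ and $E\subset R^m$ are nonempty, compact and convex, and $e\in\operatorname{int}K$ is fixed. Derivatives are Fréchet derivatives.

**Definition 2.1** A feasible point $\bar x$ of (P) is *weak efficient* if $\phi(\bar x)-\phi(x)\notin\operatorname{int}K$ for every $x\in X^0$. It is *efficient* if the same holds with $K\setminus\{0\}$ in place of $\operatorname{int}K$. To $K$-maximize $\phi$ means to $K$-minimize $-\phi$.

**Definition 2.2** We write $C^+=\{y:x^Ty\ge0\text{ for all }x\in C\}$ for the *positive dual* of a cone $C$, and $S(x|D)=\max_{w\in D}x^Tw$ for the *support function* of $D$.

**Definition 2.3** [4, 6] Let $U\subseteq R^l$ be open, let $F_{x,u}:R^l\to R$ be sublinear for $x,u\in U$, and let $\theta_1,\dots,\theta_k:R^l\to R$ be differentiable. A differentiable $\phi:U\to R^k$ is *higher-order $K$-$F$ convex* at $u$ with respect to $\theta$ if, for all $x\in U$ and $r_1,\dots,r_k\in R^l$,

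$$
\Big(\phi_i(x)-\phi_i(u)-F_{x,u}\big(\nabla\phi_i(u)+\nabla\theta_i(r_i)\big)-\theta_i(r_i)+r_i^T\nabla\theta_i(r_i)\Big)_{i=1}^k\in K .
$$

We use three standard forms of separation [11, Theorem 11.2, Corollary 11.4.2, Theorem 14.1]:

- A linear subspace disjoint from $-\operatorname{int}K$ is orthogonal to some $\xi\in K^+\setminus\{0\}$.
- If $X$ and $Y$ are disjoint nonempty convex sets, with $X$ compact and $Y$ closed, then $\max_X\ell<\inf_Y\ell$ for some linear function $\ell$.
- Every closed convex cone satisfies $C^{++}=C$. Hence $\inf_{c\in C^+}c^Tx$ equals $0$ if $x\in C$, and $-\infty$ otherwise.

For continuously differentiable $T$, the next lemma follows from the implicit function theorem. The familiar minimization argument proves it without that continuity.

**Lemma 2.1** *For $t$ near $0$, let $\varphi_t:R^m\to R$ be differentiable, and put $T(t,\pi)=\nabla\varphi_t(\pi)$. Suppose that $T(0,0)=0$, that $T$ is differentiable at $(0,0)$, and that $H=\nabla_\pi T(0,0)$ is positive or negative definite. Then, for all small $t>0$, the equation $T(t,\pi)=0$ has a solution $\pi=O(t)$.*

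*Proof* Changing the sign of $\varphi_t$ if necessary, assume $\pi^TH\pi\ge\mu|\pi|^2$ with $\mu>0$. Write $T(t,\pi)=H\pi+tc+o(|t|+|\pi|)$ and fix $M>|c|/\mu$. For small $t>0$, uniformly on the sphere $|\pi|=Mt$,

$$
\pi^T\nabla\varphi_t(\pi)\ge M(\mu M-|c|)t^2+o(t^2)>0 .
$$

The minimum of $\varphi_t$ on the ball $|\pi|\le Mt$ is therefore attained at an interior point, where $T=0$. $\square$

For $i=1,\dots,k$, let $f_i:S_1\times S_2\to R$ be twice differentiable, and let $h_i:S_1\times S_2\times R^m\to R$ and $g_i:S_1\times S_2\times R^n\to R$ be differentiable. The symbols $\nabla_x$ and $\nabla_y$ refer to the first and second arguments. For $p=(p_1,\dots,p_k)$, the vectors $h(x,y,p)$ and $p^T\nabla_ph(x,y,p)$ have components $h_i(x,y,p_i)$ and $p_i^T\nabla_{p_i}h_i(x,y,p_i)$. The same convention applies to $g$ and $r=(r_1,\dots,r_k)$.

In Theorem 3.2, each $\nabla_{p_i}h_i$ is understood to be differentiable at the given point. Its derivatives are also used in [6, (9)-(12)]. In Theorem 3.3 the same is understood of $\nabla_{r_i}g_i$.

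## 3 Problem formulation

Put

$$
s_i=\nabla_yf_i(x,y)+\nabla_{p_i}h_i(x,y,p_i),\qquad q=\sum_{i=1}^k\lambda_is_i,\qquad
a=\sum_{i=1}^k\lambda_i\{\nabla_xf_i(u,v)+\nabla_{r_i}g_i(u,v,r_i)\}.
$$

In this notation the pair of [6] reads

$$
\begin{aligned}
\text{(WHP)}\quad&K\text{-minimize }\ \Phi=f(x,y)+h(x,y,p)-p^T\nabla_ph(x,y,p)+\{S(x|D)-y^Tq\}e\\
&\text{subject to }\ z-q\in C_2^+,\quad x\in C_1,\quad z\in E,\quad\lambda\in\operatorname{int}K^+,\quad\lambda^Te=1,\\[6pt]
\text{(WHD)}\quad&K\text{-maximize }\ \Psi=f(u,v)+g(u,v,r)-r^T\nabla_rg(u,v,r)-\{S(v|E)+u^Ta\}e\\
&\text{subject to }\ a+w\in C_1^+,\quad v\in C_2,\quad w\in D,\quad\lambda\in\operatorname{int}K^+,\quad\lambda^Te=1.
\end{aligned}
$$

We write $\text{(WHP)}_\lambda$ and $\text{(WHD)}_\lambda$ for these programs with the weight vector $\lambda$ held fixed.

**Remark 3.1** The variable $z$ does not occur in $\Phi$. A feasible $z$ exists exactly when $q$ lies in the convex set $Q=E-C_2^+$.

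**Theorem 3.1** (Weak duality) *Suppose that $(x,y,\lambda,z,p)$ is feasible for (WHP) and $(u,v,\lambda,w,r)$ is feasible for (WHD), with the same $\lambda$, and that*

- (I) *$f(\cdot,v)+((\cdot)^Tw)e$ is higher-order $K$-$F$ convex at $u$ with respect to $g(u,v,\cdot)$;*
- (II) *$-f(x,\cdot)+((\cdot)^Tz)e$ is higher-order $K$-$G$ convex at $y$ with respect to $-h(x,y,\cdot)$;*
- (III) *$R^k_+\subseteq K$.*

*Suppose also that*

$$
F_{x,u}(b)+u^Tb\ge0\quad(b\in C_1^+),\qquad G_{v,y}(b)+y^Tb\ge0\quad(b\in C_2^+).\tag{1}
$$

*Then $\Psi-\Phi\notin K\setminus\{0\}$.*

*Proof* By (III), every $\lambda_i\ge0$. Take the inner product of $\lambda$ with the inclusions given by (I) and (II). Sublinearity, feasibility and (1) yield

$$
\begin{aligned}
\lambda^T\{f(x,v)-f(u,v)-g+r^T\nabla_rg\}+(x-u)^Tw&\ge F_{x,u}(a+w)\ge-u^T(a+w),\\
\lambda^T\{f(x,y)-f(x,v)+h-p^T\nabla_ph\}+(v-y)^Tz&\ge G_{v,y}(z-q)\ge-y^T(z-q).
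\end{aligned}
$$

Since $x^Tw\le S(x|D)$ and $v^Tz\le S(v|E)$, these inequalities give

$$
\lambda^T\Psi\le\lambda^Tf(x,v)+S(x|D)-S(v|E)\le\lambda^T\Phi .
$$

The conclusion follows because $\lambda\in\operatorname{int}K^+$ is strictly positive on $K\setminus\{0\}$. $\square$

**Example 3.1** The common weight vector is essential. Take $k=m=2$, $n=1$, $K=R^2_+$, $e=(1,1)$, $C_1=S_1=R$, $C_2=S_2=R^2$, $D=\{0\}$ and $E=\{(0,1)\}$. Let

$$
f_1=(5-x)y_1+y_2-|y|^2,\qquad f_2=(x-1)y_1+y_2-|y|^2,\qquad h_i=-|p_i|^2,\qquad g_i=0,
$$

and let $F_{x,u}(b)=(x-u)b$ and $G_{v,y}(b)=(v-y)^Tb$.

Condition (1) is trivial because $C_1^+$ and $C_2^+$ are zero. The vector in Definition 2.3 is $0$ for hypothesis (I), and has components $|v-y-p_i|^2$ for hypothesis (II). Thus (I)-(III) and (1) hold at all points.

The primal point

$$
\bar x=0,\quad\bar y=0,\quad\bar\lambda=(\tfrac16,\tfrac56),\quad\bar z=(0,1),\quad\bar p=0
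$$

is feasible and has $\Phi=(0,0)$. It is efficient for (WHP), since every feasible point satisfies $\lambda^T\Phi=\sum_i\lambda_i|y+p_i|^2\ge0$. However, the dual point

$$
u=3,\quad v=(1,0),\quad\lambda=(\tfrac12,\tfrac12),\quad w=0,\quad r=0
$$

has $a=0$, so it is feasible, and its objective value is $\Psi=(1,1)$.

**Theorem 3.2** (Strong duality) *Suppose that $(\bar x,\bar y,\bar\lambda,\bar z,\bar p)$ is weak efficient for (WHP), or merely for $\text{(WHP)}_{\bar\lambda}$. With derivatives in (I)-(IV) taken at $(\bar x,\bar y)$ or $(\bar x,\bar y,\bar p_i)$, assume that*

- (I) *each $\nabla_{p_ip_i}h_i$ is positive or negative definite;*
- (II) *if $\bar p\ne0$, then $\sum_i\xi_i\nabla_{yy}f_i\,\bar p_i\ne0$ for all $\xi\in K^+\setminus\{0\}$;*
- (III) *$\sum_i\xi_i\nabla_{yy}f_i\,\bar p_i\notin V\setminus\{0\}$ for all $\xi\in K^+$, where*
$$V=\operatorname{span}\{\nabla_yf_i+\nabla_yh_i,\ \nabla_yf_i+\nabla_{p_i}h_i:\ i=1,\dots,k\};$$
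- (IV) *$\nabla_yf_1,\dots,\nabla_yf_k$ are linearly independent;*
- (V) *at $(\bar x,\bar y,0)$ and for each $i$, we have $\nabla_yh_i=\nabla_{p_i}h_i=0$, $h_i=g_i$ and $\nabla_xh_i=\nabla_{r_i}g_i$.*

*Then $\bar p=0$, the point $(\bar x,\bar y,\bar\lambda,\bar w,\bar r=0)$ is feasible for (WHD) for some $\bar w\in D$, and the two objective values coincide. If, in addition, (I)-(III) and (1) of Theorem 3.1 hold for all feasible pairs with weight $\bar\lambda$, this point is efficient for $\text{(WHD)}_{\bar\lambda}$.*

*Proof* Keep $\lambda=\bar\lambda$, and let bars denote values at the given solution.

*Step 1: a feasible path.* Choose any $x'\in C_1$, $q'\in Q$ and $d\in R^m$, and put $x_t=\bar x+t(x'-\bar x)$ and $y_t=\bar y+td$. For small $t>0$ there are $p_{i,t}=\bar p_i+O(t)$ with

$$
s_i(x_t,y_t,p_{i,t})=\bar s_i+te_i(q'-\bar q).
$$

Indeed, the difference of the two sides is the gradient in $p_i$ of $h_i(x_t,y_t,p_i)$ plus a linear function, so Lemma 2.1 applies by (I), with $\pi=p_i-\bar p_i$. Since $\bar\lambda^Te=1$, the corresponding value of $q$ is $\bar q+t(q'-\bar q)\in Q$. The path is therefore feasible by Remark 3.1.

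Write the objective as

$$
\Phi_i=\big[f_i+h_i+p_i^T(\nabla_yf_i-s_i)-e_iy^Tq\big]+e_iS(x|D),
$$

and regard the bracket as a function of independent variables $x,y,p_i,s_i,q$. Its gradient in $p_i$ is $\nabla_{p_i}h_i+\nabla_yf_i-s_i$, which vanishes at the given solution. Its gradients in $x,y,s_i,q$ there are $A_i$, $B_i-e_i\bar q$, $-\bar p_i$ and $-e_i\bar y$, where

$$
A_i=\nabla_x\big(f_i+h_i+\bar p_i^T\nabla_yf_i\big),\qquad B_i=\nabla_yf_i+\nabla_yh_i+\nabla_{yy}f_i\,\bar p_i .
$$

By convexity, $S(x_t|D)=(1-t)S(\bar x|D)+tS(x'|D)-\varepsilon_t$ with $\varepsilon_t\ge0$. All increments along the path are $O(t)$, so the objective on it equals $\bar\Phi+t\Delta+o(t)-\varepsilon_te$, where

$$
\Delta_i=A_i^T(x'-\bar x)+(B_i-e_i\bar q)^Td+e_i\big\{S(x'|D)-S(\bar x|D)-(\bar y+\bar p_i)^T(q'-\bar q)\big\}.
$$

As $\varepsilon_te\in K$ and $\operatorname{int}K+K\subseteq\operatorname{int}K$, weak efficiency gives

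$$
\Delta\notin-\operatorname{int}K\qquad\text{for all }x'\in C_1,\ q'\in Q,\ d\in R^m.\tag{2}
$$

*Step 2: $\bar p=0$.* Take $x'=\bar x$ and $q'=\bar q$. As $d$ varies, $\Delta$ runs through a subspace, which by (2) is orthogonal to some $\xi\in K^+\setminus\{0\}$. Thus $\sum_i\xi_iB_i=(\xi^Te)\bar q$. Since $\bar q\in V$, this places $\sum_i\xi_i\nabla_{yy}f_i\,\bar p_i$ in $V$. That sum is zero by (III), and so $\bar p=0$ by (II).

*Step 3: a scalar inequality.* Let $\bar a$ be the value of $a$ at $(u,v,r)=(\bar x,\bar y,0)$. By (V) and Step 2,

$$
B_i=\nabla_yf_i,\qquad\sum_i\bar\lambda_iB_i=\bar q,\qquad\sum_i\bar\lambda_iA_i=\bar a .
$$

Given $x'$ and $q'$, use (IV) to choose $d$ with $B_i^Td=-A_i^T(x'-\bar x)$ for every $i$. Then $-\bar q^Td=\bar a^T(x'-\bar x)$, and $\Delta$ is a scalar multiple of $e\in\operatorname{int}K$. By (2) the scalar is nonnegative:

$$
\bar a^T(x'-\bar x)+S(x'|D)-S(\bar x|D)-\bar y^T(q'-\bar q)\ge0\qquad(x'\in C_1,\ q'\in Q).\tag{3}
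$$

*Step 4: the dual solution.* With $x'=\bar x$, inequality (3) says that $\bar q$ maximizes $\bar y^Tq'$ over $E-C_2^+$. The maximum being finite,

$$
\bar y\in C_2,\qquad\bar y^T\bar q=S(\bar y|E).\tag{4}
$$

With $q'=\bar q$, it says that $\bar x$ minimizes the positively homogeneous function $\bar a^Tx'+S(x'|D)$ over the cone $C_1$. The minimum must be zero, so

$$
\bar a^Tx'+S(x'|D)\ge0=\bar a^T\bar x+S(\bar x|D)\qquad(x'\in C_1).\tag{5}
$$

If $\bar a+D$ were disjoint from $C_1^+$, separation would give $x'$ with $\bar a^Tx'+S(x'|D)<\inf_{c\in C_1^+}c^Tx'$. The infimum would then be $0$, with $x'\in C_1$, contrary to (5). Hence $\bar a+\bar w\in C_1^+$ for some $\bar w\in D$. Together with (4), this makes $(\bar x,\bar y,\bar\lambda,\bar w,0)$ dual feasible. By (V), (4) and (5), both objective values equal

$$
f(\bar x,\bar y)+h(\bar x,\bar y,0)+\{S(\bar x|D)-S(\bar y|E)\}e .
$$

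Finally, under the additional hypotheses, Theorem 3.1 shows that no feasible point of $\text{(WHD)}_{\bar\lambda}$ exceeds this common value by an element of $K\setminus\{0\}$. $\square$

**Remark 3.2** The statement above differs from the printed Theorem 3.2 of [6] as follows.

1. The given point is called a solution of (WHD) there. Its variables and the proof show that (WHP) is meant. We need weak efficiency only for the fixed weight $\bar\lambda$.
2. Hypothesis (II) is imposed there for all $\xi\in K^+$. Taking $\xi=0$ then forces $\bar p=0$ and makes Step 2 unnecessary. Our weaker hypothesis covers both this literal reading and the reading with $\xi\neq0$.
3. The efficiency argument in [6] evaluates the competing dual point with the weight $\bar\lambda$ and applies weak duality with a common weight. It therefore establishes efficiency for $\text{(WHD)}_{\bar\lambda}$, as above. With $\lambda$ free the assertion is false. The primal solution in Example 3.1 satisfies (I)-(V): the Hessians in (I) are $-2I$, we have $\bar p=0$, the gradients in (IV) are $(5,1)$ and $(-1,1)$, and all terms in (V) vanish. The resulting dual point has value $(0,0)$, while another dual feasible point has value $(1,1)$.

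**Theorem 3.3** (Converse duality) *Suppose that $(\bar u,\bar v,\bar\lambda,\bar w,\bar r)$ is weak efficient for (WHD), or merely for $\text{(WHD)}_{\bar\lambda}$. With derivatives in (I)-(IV) taken at $(\bar u,\bar v)$ or $(\bar u,\bar v,\bar r_i)$, assume that*

- (I) *each $\nabla_{r_ir_i}g_i$ is positive or negative definite;*
- (II) *if $\bar r\ne0$, then $\sum_i\xi_i\nabla_{xx}f_i\,\bar r_i\ne0$ for all $\xi\in K^+\setminus\{0\}$;*
- (III) *$\sum_i\xi_i\nabla_{xx}f_i\,\bar r_i\notin W\setminus\{0\}$ for all $\xi\in K^+$, where*
$$W=\operatorname{span}\{\nabla_xf_i+\nabla_xg_i,\ \nabla_xf_i+\nabla_{r_i}g_i:\ i=1,\dots,k\};$$
- (IV) *$\nabla_xf_1,\dots,\nabla_xf_k$ are linearly independent;*
- (V) *at $(\bar u,\bar v,0)$ and for each $i$, we have $\nabla_xg_i=\nabla_{r_i}g_i=0$, $g_i=h_i$ and $\nabla_yg_i=\nabla_{p_i}h_i$.*

*Then $\bar r=0$, the point $(\bar u,\bar v,\bar\lambda,\bar z,\bar p=0)$ is feasible for (WHP) for some $\bar z\in E$, and the two objective values coincide. If, in addition, (I)-(III) and (1) of Theorem 3.1 hold for all feasible pairs with weight $\bar\lambda$, this point is efficient for $\text{(WHP)}_{\bar\lambda}$.*

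*Proof* Exchange $(S_1,C_1,D)$ with $(S_2,C_2,E)$, and set

$$
\tilde f(y,x)=-f(x,y),\qquad\tilde h(y,x,r)=-g(x,y,r),\qquad\tilde g(y,x,p)=-h(x,y,p).
$$

The new primal minimizes $-\Psi$ over the feasible set of (WHD), and the new dual maximizes $-\Phi$ over that of (WHP). Hypotheses (I)-(V) become those of Theorem 3.2, which gives $\bar r=0$, feasibility and equality of values. Efficiency follows from Theorem 3.1. $\square$
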